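\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\def\C{{\mathbb C}}
\def\Rr{{\mathcal R}}
\def\U{{\mathbb U}}
\def\V{{\mathbb V}}
\def\W{{\mathbb W}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\F{{\mathbb F}}
\def\I{{\mathbb I}}
\def\one{{\mathbf 1}}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[The iterated dual Lukacs map]{THE ITERATED DUAL LUKACS MAP FOR NON-COMMUTATIVE VARIABLES: EXACT DISTRIBUTIONS AND A UNIVERSAL LIMIT LAW}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We iterate the map $\V\mapsto(\V^{1/2}\U\V^{1/2},\V^{1/2}(\I-\U)\V^{1/2})$ along Pascal's triangle, starting from $\I$ and using free copies of a non-scalar variable $0\le\U\le\I$. For free binomial $\U$ we find the exact distribution of every entry and of every initial partial sum of a row. For arbitrary $\U$ we prove that the entry of row $n$ at position $n\varphi(\U)+bn^{3/4}+o(n^{3/4})$, divided by its mean, converges in distribution. The limit is the free multiplicative convolution of a law which does not depend on $b$ and a universal law with free cumulants $\tau^{j-1}j^{-3/2}$, where $\tau$ depends only on $b$ and the first two moments of $\U$. For $b<0$ the normalized partial sums converge to the universal law itself. For $b=0$, the regressions of the nearby entries on a given one are all asymptotically constant, in the sense of moments, if and only if $\U$ is free binomial. In that case the limit is free Poisson.
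\end{abstract}
\maketitle

\section{Introduction}

If a gamma variable $V$ is split in a proportion given by an independent beta variable $U$ with matching parameters, then the parts $UV$ and $(1-U)V$ are independent gamma variables. By the Lukacs theorem \cite{Lukacs} this independence characterizes both laws. In \cite{BobWes} it was shown that two constant regressions of one part on the other are already enough.

The same property has a dynamical side. Put a unit mass at the top of Pascal's triangle, split it at every site in an independent random proportion, and add the parts which meet. The result is the transition probability of a random walk in a space-time random environment. For beta proportions the model is exactly solvable \cite{BC}. According to \cite{TLD}, the mass in row $n$ is then asymptotically gamma distributed near the mean position, and a new regime begins at distance $n^{3/4}$ from it. In that regime a general class of environments leads to the Kardar--Parisi--Zhang (KPZ) equation \cite{DDP}.

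In free probability a single splitting is well understood. The dual Lukacs map is
\be\label{map}
\V\longmapsto(\X,\Y)=\big(\V^{1/2}\U\V^{1/2},\ \V^{1/2}(\I-\U)\V^{1/2}\big),
\ee
with $\U$ and $\V$ free, and the free Poisson and free binomial laws take the places of the gamma and beta laws. Freeness of $\X$ and $\Y$, and the characterizations by regressions, were proved in \cite{SW,Szp}; see also \cite{SzpLuk,EFS,SW2}, and \cite{EHH,Multi} for splittings into several parts. These results concern variables which are free. When \eqref{map} is iterated from a point mass, the parts which meet are not free, and they contain nested square roots of sums. We know of no earlier result on their distributions.

Our aim is to study this iteration. Let $\U_{t,x}$ be free copies of a non-scalar variable $0\le\U\le\I$. Put $\V_{0,0}=\I$, $\V_{0,x}=0$ for $x\ne0$, and
\be\label{model}
\V_{t+1,x}=\V_{t,x-1}^{1/2}\,\U_{t,x-1}\,\V_{t,x-1}^{1/2}+\V_{t,x}^{1/2}\,(\I-\U_{t,x})\,\V_{t,x}^{1/2}.
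\ee
Every row consists of positive operators with sum $\I$. Write $\F_{n,k}=\sum_{x\le k}\V_{n,x}$ and $m=\varphi(\U)$. We prove three theorems.

First, for free binomial $\U$ the model is exactly solvable (Theorem \ref{th1}). For example, if the parameters of $\U$ have sum $\lambda$, then the $j$th free cumulant of $\F_{n,k}$ is $\lambda^{1-j}/j$ times the coefficient of $s^{j(k+1)-1}$ in $(1-s)^{j-2}(1-m+ms)^{jn}$.

Second, for every such $\U$, binomial or not, there is a limit theorem (Theorem \ref{th2}). If $k=mn+bn^{3/4}+o(n^{3/4})$, then the law of $\V_{n,k}/\varphi(\V_{n,k})$ tends to $\nu_\U\boxtimes\chi_\tau$. Here $\nu_\U$ does not depend on $b$, while $\chi_\tau$ has free cumulants
$$
\Rr_j(\chi_\tau)=\frac{\tau^{j-1}}{j^{3/2}},\qquad \tau=\frac{\sqrt{2\pi}\;b^2\,\Rr_2(\U)}{(m(1-m))^{5/2}}.
$$
For $b<0$ the law of $\F_{n,k}/\varphi(\F_{n,k})$ tends to $\chi_\tau$ alone. Thus $\chi_\tau$ takes the place which the one-point law of the exponentiated KPZ equation has in the classical theory.

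Third, the iteration gives a characterization by regressions of order one only (Theorem \ref{th3}). For $b=0$, the regressions of the entries $\V_{n,k+i}$, $i\ne0$, on $\V_{n,k}$ are all asymptotically constant, in the sense of moments, if and only if $\U$ is free binomial. In this case $\nu_\U$ is free Poisson. For other $\U$ we describe $\nu_\U$ only by a fixed point equation. We do not treat the full joint distribution of several entries.

The starting point is the use of the moment-cumulant formula made in \cite{SW,Szp}. It leads to a finite system of scalar equations. For a single product this is the formula of \cite{BJN}; related variational formulas for a single convolution are in \cite{AJ,CBG}. The system has the form of the saddle point equations of weak noise theory, as one may expect from the large deviation meaning of the $r$-transform \cite{GM}. Solving such equations by a Lax pair and a scalar factorization is an idea of \cite{KLD1}. It was made rigorous for the KPZ equation in \cite{Tsai}, and in \cite{KLD2} Lax pairs were found for the matrix polymers of \cite{ABO}, in fixed dimension. The polylogarithm $\sum_j h^j j^{-5/2}$, whose derivative is the $r$-transform of $\chi_1$, is known from the short time large deviations of the KPZ equation \cite{LMRS}. The expansion in the environment which we use for general $\U$ is of the kind used in \cite{AKQ}. No result of these papers on KPZ is needed in our proofs.

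Section 2 fixes the notation. In Section 3 we derive the scalar system and separate its two scales. Section 4 contains the three theorems.

\section{Preliminaries}

We work in a von Neumann algebra $\mathcal A$ with a faithful normal tracial state $\varphi$, and all variables are bounded. The facts recalled here can be found in \cite{NS}.

The free cumulants $\Rr_j$ are multilinear, $|\Rr_j(\X_1,\dots,\X_j)|\le16^j\prod_i\|\X_i\|$, and mixed cumulants of free subalgebras vanish. We write $\Rr_j(\X)=\Rr_j(\X,\dots,\X)$. The moment-cumulant formula will be used in the form \cite{BLS}
\be\label{BLS}
\varphi(\X_1\cdots\X_n)=\sum_{j=1}^n\ \sum_{1=i_1<\dots<i_j\le n}\Rr_j(\X_{i_1},\dots,\X_{i_j})\prod_{l=1}^j\varphi(\X_{i_l+1}\cdots\X_{i_{l+1}-1}),
\ee
where $i_{j+1}=n+1$. The $r$-transform is $r_\X(h)=\sum_{j\ge0}\Rr_{j+1}(\X)h^j$. If $\varphi(\X)\ne0$, the $S$-transform is defined near $0$ by
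\be\label{rS}
y=h\,r_\X(h)\iff h=y\,S_\X(y).
\ee
It is multiplicative under the free multiplicative convolution $\boxtimes$.

\begin{lemma}\label{conv}
Let $\mu_n$ be compactly supported laws on $[0,\infty)$ with mean $1$. Suppose that their $S$-transforms extend analytically to a common disc around $0$, are uniformly bounded there, and converge pointwise to $S$. Then the supports are uniformly bounded, and $\mu_n$ converges, weakly and in moments, to a law with $S$-transform $S$.
\end{lemma}
\begin{proof}
The maps $y\mapsto yS_{\mu_n}(y)$ have derivative $1$ at $0$, so they have uniformly bounded inverses on a common disc. By \eqref{rS}, $|\Rr_j(\mu_n)|\le C^j$, and so the $j$th moments are at most $(4C)^j$. By Vitali's theorem the Taylor coefficients converge, hence so do the moments.
\end{proof}

The free Poisson law $\nu(\lambda,\alpha)$ has cumulants $\lambda\alpha^j$ and $S$-transform $1/(\alpha(\lambda+y))$. Let $\sigma,\theta>0$, $\lambda=\sigma+\theta\ge1$ and $m=\sigma/\lambda$. The free binomial law $\beta(\sigma,\theta)$ is the free additive convolution power of order $\lambda$ of $(1-m)\delta_0+m\delta_{1/\lambda}$. It is supported in $[0,1]$, and has mean $m$ and variance $m(1-m)/\lambda$. For $g$ near $0$ and $u$ near $m$,
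\be\label{rbin}
u=r_{\beta(\sigma,\theta)}(g)\iff g=\frac{\theta}{1-u}-\frac{\sigma}{u}.
\ee

For $\tau>0$ we have
$$
\frac{\tau^{j-1}}{j^{3/2}}=\int_0^\tau x^j\,\frac{2\sqrt{\log(\tau/x)}}{\sqrt\pi\,\tau x}\,dx,\qquad j\ge1 .
$$
So these numbers are the free cumulants of a limit of compound free Poisson laws with positive jumps. We denote it by $\chi_\tau$, and put $\chi_0=\delta_1$. It is a freely infinitely divisible law with mean $1$ and compact support in $[0,\infty)$.

From now on $0\le\U\le\I$ is non-scalar, $\V_{t,x}$ is given by \eqref{model}, and
$$
m=\varphi(\U),\qquad q=m(1-m),\qquad\kappa=\Rr_2(\U).
$$
Since $0<\kappa\le q$, there is always a free binomial law with the same mean and variance as $\U$, namely the one with $\lambda=q/\kappa$.

A site is a pair of integers $v=(t,x)$, and $t$ is its time. Put $v^+=(t+1,x+1)$ and $v^-=(t+1,x)$. Let $P_p(t,x)=\binom tx p^x(1-p)^{t-x}$ for $0\le x\le t$, and $P_p=0$ at other sites. Write $P=P_m$, so that $\varphi(\V_{t,x})=P(t,x)$. Uniformly for $p$ in a compact subset of $(0,1)$ we have the local central limit theorem and the bound
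\be\label{gauss}
P_p(t,x)\le Ct^{-1/2}\exp\big(-(x-pt)^2/(Ct)\big),\qquad t\ge1 .
\ee
Finally, put $D(t,x)=0$ for $t\le0$, and
\be\label{D}
D(t,x)=P(t-1,x-1)-P(t-1,x)=P(t,x)\,\frac{x-mt}{qt},\qquad t\ge1 .
\ee

\section{Auxiliary results}

\subsection{A system of scalar equations}
For a tuple $\mathbf V=(\V_1,\dots,\V_d)$ and small $h\in\C^d$ write $h\cdot\mathbf V=\sum_ih_i\V_i$, and define $\rho_{\mathbf V}(h)\in\C^d$ by
$$
\rho_{\mathbf V}(h)_i=\sum_{j\ge0}\Rr_{j+1}(\V_i,h\cdot\mathbf V,\dots,h\cdot\mathbf V).
$$
For small $\ell\in\C^d$, formula \eqref{BLS} gives
\be\label{res}
\varphi\big(\V_i(\I-\ell\cdot\mathbf V)^{-1}\big)=G\,\rho_{\mathbf V}(G\ell)_i,\qquad\text{where } G=\varphi\big((\I-\ell\cdot\mathbf V)^{-1}\big).
\ee
The map $\ell\mapsto G\ell$ is invertible near $0$. The next lemma shows how $\rho$ changes under \eqref{map}. The entries of $\mathbf V$ need not be free.

\begin{lemma}\label{split}
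Let $\V_1,\dots,\V_d$ be positive, and let $\U$ be free from the von Neumann algebra $\mathcal B$ which they generate. Let $(\X,\Y)$ be the image of $\V_1$ under \eqref{map}, and $\mathbf V'=(\X,\Y,\V_2,\dots,\V_d)$. For small $h'=(h_+,h_-,h_2,\dots,h_d)$ there is a number $u$, analytic in $h'$, such that with $z=\rho_{\mathbf V}(uh_++(1-u)h_-,h_2,\dots,h_d)$ we have
$$
u=r_\U\big(z_1(h_+-h_-)\big),\qquad \rho_{\mathbf V'}(h')=(uz_1,(1-u)z_1,z_2,\dots,z_d).
$$
\end{lemma}
\begin{proof}
Write $h'=G\ell'$, where $R=(\I-\ell'\cdot\mathbf V')^{-1}$ and $G=\varphi(R)$. Then $\ell'\cdot\mathbf V'=B+a\X$ with $B\in\mathcal B$ and $a=\ell_+-\ell_-$. Put $u=r_\U(a\varphi(\V_1R))$.

For $\W\in\mathcal B$ we have $\varphi(\X R\W)=\varphi(\U\V_1^{1/2}R\W\V_1^{1/2})$. Expand $R$ into words in $B$, $\V_1^{1/2}$ and $\U$, and apply \eqref{BLS}. By freeness the cumulant which contains the first letter contains only letters $\U$. Summing the words between these letters, we get
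\be\label{key}
\varphi(\X R\W)=\sum_{j\ge1}\Rr_j(\U)\,\big(a\varphi(\V_1R)\big)^{j-1}\varphi(\V_1R\W)=u\,\varphi(\V_1R\W).
\ee
Put $\ell=(u\ell_++(1-u)\ell_-,\ell_2,\dots,\ell_d)$, so that $\ell\cdot\mathbf V=B+au\V_1$, and put $R_0=(\I-\ell\cdot\mathbf V)^{-1}$. By \eqref{key} and traciality,
$$
\varphi(\W)=\varphi\big((\I-B-a\X)R\W\big)=\varphi(R\W R_0^{-1}).
$$
Hence $\varphi(R\W)=\varphi(R_0\W)$ for all $\W\in\mathcal B$. In particular $\varphi(R_0)=G$, and \eqref{res} for $\mathbf V$ gives $\varphi(\V_iR)=Gz_i$. This yields the equation for $u$. By \eqref{key}, $\varphi(\X R)=uGz_1$. Now \eqref{res} for $\mathbf V'$ gives the last formula.
\end{proof}

Given complex numbers $u_v$, attach the weight $u_v$ to the edge $v\to v^+$ and the weight $1-u_v$ to the edge $v\to v^-$. Let $z(v\to w)$ be the sum, over all paths from $v$ to $w$, of the products of the weights. For fixed $n$ and $h=(h_0,\dots,h_n)$ put
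$$
z_v=z((0,0)\to v),\qquad \hat z_v=\sum_xh_x\,z(v\to(n,x)).
$$
Thus $z_v$ solves the scalar version of \eqref{model}, while $\hat z_{n,x}=h_x$ and $\hat z_v=u_v\hat z_{v^+}+(1-u_v)\hat z_{v^-}$ at times before $n$.

\begin{proposition}\label{system}
For small $h$ there are numbers $u_v$, $v=(t,x)$, $0\le x\le t<n$, analytic in $h$, such that
\be\label{EL}
u_v=r_\U(g_v),\qquad g_v=z_v(\hat z_{v^+}-\hat z_{v^-})=\frac{\partial}{\partial u_v}\sum_xh_xz_{n,x},
\ee
and $\rho_{(\V_{n,0},\dots,\V_{n,n})}(h)=(z_{n,0},\dots,z_{n,n})$.
\end{proposition}
\begin{proof}
Row $n$ arises from row $n-1$ by splitting its entries one after another and then adding pairs of parts. By multilinearity, $\rho_{M\mathbf V}(h)=M\rho_{\mathbf V}(M^{\mathsf T}h)$ for every scalar matrix $M$. Together with Lemma \ref{split} this shows that $\rho$ of row $n$ at the point $(\hat z_{n,x})_x$ is obtained, by one step of the scalar recursion, from $\rho$ of row $n-1$ at the point $(\hat z_{n-1,x})_x$, and that the weights used satisfy \eqref{EL}. Since $\rho_{(\I)}\equiv1$, the claim follows by induction.
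\end{proof}

\subsection{Separation of the two scales}
For the rest of this section we fix integers $k=k_n$ with
\be\label{window}
(k-mn)/n^{3/4}\longrightarrow b\in(-\infty,\infty),
\ee
and we take $n$ large. Put $p=k/n$ and $\varepsilon=(p-m)/q$, so that $\varepsilon n^{1/4}\to b/q$.

We translate the lattice so that $(n,k)$ becomes the origin. The top of the triangle is then $o=(-n,-k)$. The triangle $\Delta_n=o+\{0\le x\le t\le n\}$ lies in the half-plane $\Pi$ of sites with $t\le0$, and it contains any given site of $\Pi$ for large $n$. Write $u_v=m+\delta(v)$, with $\delta$ in the complex space $\ell^2=\ell^2(\Pi)$. We shall study the polynomials
$$
Z_n^i(\delta)=\frac{z(o\to(0,i))}{P(n,k+i)},\qquad \bar Z_n(\delta)=\frac{\sum_{i\le0}z(o\to(0,i))}{\sum_{i\le0}P(n,k+i)} .
$$
The second one is considered only when $b<0$. Expanding the weights gives
\be\label{chaos}
z(v\to w)=P(w-v)+\sum_{j\ge1}\sum_{v_1,\dots,v_j}P(v_1-v)\,\delta(v_1)D(v_2-v_1)\cdots\delta(v_j)D(w-v_j).
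\ee

Put $\<(t,x)\>=1+|t|^{1/2}+|x-pt|$. For $v,w\in\Delta_n$ with $w-v=(t,x)$ and $t\ge1$ define
$$
A_n(v,w)=\frac{\<w-o\>}{\<v-o\>}\,P_p(t,x)\,\frac{x-pt}{qt},\qquad B_n(v,w)=\frac{\<w-o\>}{\<v-o\>}\,P_p(t,x)\,\varepsilon,
$$
and let both kernels vanish for all other $v,w\in\Pi$. For $v,w\in\Pi$ put also
$$
A(v,w)=D(w-v),\qquad \omega_n(v)=\frac{\<v-o\>P_p(v-o)}{\<o\>P_p(-o)} .
$$
A kernel $M$ acts by $(M\mu)(v)=\sum_wM(v,w)\mu(w)$. We denote by $\|M\|=\sup_w\|M(\cdot,w)\|_2$ its norm from $\ell^1$ to $\ell^2$. If $\delta$ acts by multiplication, then $\delta M$ has norm at most $\|\delta\|_2\|M\|$ on $\ell^1$. By $M^R$ we denote $M$ restricted to pairs whose times differ by at most $R$. Finally, $(\omega,\mu)=\sum_v\omega(v)\mu(v)$, and $\one_w$ is the indicator of $w$.

The function $E(t,x)=(p/m)^x((1-p)/(1-m))^{t-x}$ satisfies $E(v+w)=E(v)E(w)$ and $EP=P_p$. By \eqref{D}, $ED=P_p\cdot(\frac{x-pt}{qt}+\varepsilon)$ for $t\ge1$. So \eqref{chaos} shows that each of $Z_n^i$ and $\bar Z_n$ has the form
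\be\label{form}
\frac{\big(\omega_n,(1-\delta A_n-\delta B_n)^{-1}\gamma\big)}{(\omega_n,\gamma)} .
\ee
For $Z_n^i$ we take $\gamma=\one_{(0,i)}$. For $\bar Z_n$ we take the probability vector $\gamma_n$ whose weights at the sites $(0,i)$, $-k\le i\le0$, are proportional to
$$
\frac{s_0^{|i|}}{1+\sqrt n+|i|},\qquad\text{where } s_0=E(0,1)=\frac{p(1-m)}{m(1-p)} .
$$
For $b<0$ the number $1-s_0$ is positive and of exact order $n^{-1/4}$. Therefore
\be\label{gamma}
\|\gamma_n\|_2\to0,\qquad \sum_{|i|\ge n^{1/3}-1}\gamma_n(0,i)\to0 .
\ee

\begin{lemma}\label{est}
The following hold, with $C$ independent of $n$ and $R\ge1$.
\begin{itemize}
\item[(i)] $\|A_n\|$, $\|A\|$ and $\|\omega_n\|_\infty$ are at most $C$. Moreover $\|B_n\|\le C|\varepsilon|n^{1/4}$ and $\sup_{v,w}|B_n(v,w)|\le C|\varepsilon|$.
\item[(ii)] $\|A_n-A_n^R\|$ and $\|A-A^R\|$ are at most $CR^{-1/4}$, and $A_n\to A$ entrywise.
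\item[(iii)] $\omega_n(w)\to1$ and $\|B_n(\cdot,w)-B_n(\cdot,0)\|_2\to0$, uniformly over $w\in\Pi$ with $\<w\>\le n^{1/3}$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{gauss}, $P_p(v)\le C\<v\>^{-1}$, and $P_p(v)|x-pt|/t\le C\<v\>^{-2}$ for $v=(t,x)$, $t\ge1$. Also $\<o\>P_p(-o)\to(2\pi q)^{-1/2}$, which bounds $\omega_n$. Since $\<w-o\>\le\<w-v\>+\<v-o\>$,
\be\label{ptw}
|A_n(v,w)|\le\frac{C}{\<w-v\>^2}+\frac{C}{\<w-v\>\<v-o\>},\qquad
|B_n(v,w)|\le\frac{C|\varepsilon|}{\<w-v\>}+\frac{C|\varepsilon|}{\<v-o\>}.
\ee
For $s\ge1$ there are at most $Cs^3$ sites with $\<v\>\le s$. Hence $\sum_{\<v\>\le s}\<v\>^{-2}\le Cs$ and $\sum_{\<v\>>s}\<v\>^{-4}\le C/s$. Treating the cases $\<v-o\>\le s$ and $\<v-o\>>s$ separately, we get
$$
\sum_{v:\ \<w-v\>>s}|A_n(v,w)|^2\le C/s .
$$
With $s=1$ and $s=\sqrt R$ this gives the bounds for $A_n$. The bounds for $A$ follow in the same way, with $p=m$ and without the second term. Entrywise convergence is clear. The sum of $\<v\>^{-2}$ over any $N$ rows is at most $C\sqrt N$, so \eqref{ptw} gives the bounds for $B_n$.

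In (iii) we have $\<w-o\>/\<o\>\to1$, and $\omega_n(w)\to1$ by the local limit theorem. Fix a small $a>0$. By \eqref{ptw}, the first $an$ and the last $an$ rows of $\Delta_n$ contribute at most $C\varepsilon^2\sqrt{an}\le C'\sqrt a$ to $\|B_n(\cdot,w)-B_n(\cdot,0)\|_2^2$. In the other rows $\<o\>/\<v-o\>$ is bounded, and $P_p(w-v)-P_p(-v)=o(n^{-1/2})$ uniformly, again by the local limit theorem. This difference has $\ell^1$ norm at most $2$ in each row. So these rows contribute $\varepsilon^2n\cdot o(n^{-1/2})+o(1)=o(1)$. Now let $a\to0$.
\end{proof}

Every row and every column of $A_n^R$ has at most $(R+1)^2$ non-zero entries. Thus (i) and (ii) imply
\be\label{spread}
\|A_n\mu\|_2\le C_R\|\mu\|_2+CR^{-1/4}\|\mu\|_1 .
\ee

We can now factor $Z_n^i$ into a local part and a long-range part. Put
$$
L_i(\delta)=\big(1,(1-\delta A)^{-1}\one_{(0,i)}\big),\qquad K_n(\delta)=\big(\omega_n,(1-\delta B_n)^{-1}\one_0\big).
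$$
These functions depend on $\U$ only through $m$, and $L_i$ does not depend on $(k_n)$.

\begin{proposition}\label{factor}
There is $\eta>0$ such that, for fixed $i$ and large $n$, the functions $Z_n^i$, $\bar Z_n$, $L_i$, $K_n$ are analytic on the ball $\|\delta\|_2<\eta$ and differ there from $1$ by at most $1/2$. Uniformly on this ball:
\begin{itemize}
\item[(i)] $Z_n^i=L_iK_n+o(1)$. If $b<0$, then $\bar Z_n=K_n+o(1)$. If $b=0$, then $K_n\to1$.
\item[(ii)] $\|\nabla K_n\|_\infty\to0$.
\item[(iii)] $L_i$ is a limit of polynomials in finitely many coordinates of $\delta$.
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma \ref{est}(iii) and \eqref{gamma}, the denominator in \eqref{form} tends to $1$. The first sentence and the claim for $b=0$ now follow from Lemma \ref{est}(i) and the Neumann series. We take $\eta$ so small that these series converge at least as fast as $\sum 2^{-j}$.

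If $\|\mu\|_1\le1$, then $\|\delta B_n\mu\|_1\le C$ and $\|\delta B_n\mu\|_2\le C|\varepsilon|$. By \eqref{spread}, $\|A_n\delta B_n\|\to0$. Hence, in the operator norm on $\ell^1$,
$$
(1-\delta A_n-\delta B_n)^{-1}=(1-\delta B_n)^{-1}(1-\delta A_n)^{-1}+o(1).
$$
So \eqref{form} equals $(\Omega_n,(1-\delta A_n)^{-1}\gamma)+o(1)$, where
$$
\Omega_n(w)=\big(\omega_n,(1-\delta B_n)^{-1}\one_w\big)=\omega_n(w)+\big(\omega_n,(1-\delta B_n)^{-1}\delta B_n\one_w\big).
$$
The functions $\Omega_n$ are uniformly bounded. By Lemma \ref{est}(iii), $\Omega_n(w)=K_n+o(1)$ uniformly for $\<w\>\le n^{1/3}$.

For $\gamma=\gamma_n$, \eqref{gamma} and \eqref{spread} give $\|A_n\gamma_n\|_2\to0$. Hence $\bar Z_n=(\Omega_n,\gamma_n)+o(1)=K_n+o(1)$.

For $\gamma=\one_{(0,i)}$, the vector $(1-\delta A_n)^{-1}\gamma$ is within $CR^{-1/4}$ of $\sum_{j\le R}(\delta A_n^R)^j\gamma$ in $\ell^1$, and the same holds with $A$ in place of $A_n$. This finite sum is supported on a finite set which does not depend on $n$, and it involves only the coordinates of $\delta$ in that set. As $n\to\infty$ it tends to the corresponding sum for $A$. Letting first $n$ and then $R$ tend to infinity, we obtain $Z_n^i=L_iK_n+o(1)$. The same approximation proves (iii).

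Finally, $\partial K_n/\partial\delta(v)=\Omega_n(v)\,\big(B_n(1-\delta B_n)^{-1}\one_0\big)(v)=O(\varepsilon)$, which is (ii).
\end{proof}

Next we carry this factorization over to \eqref{EL}. Let $\Phi(g)=r_\U(g)-m=\kappa g+O(g^2)$ and $\Phi_0(g)=\kappa g$. Applied coordinatewise, both maps are analytic and Lipschitz near $0$ in $\ell^2$. Let $F$ be analytic on the ball $\|\delta\|_2<\eta$, with $|F-1|\le1/2$. By Cauchy's estimates, $\nabla\log F$ is bounded and Lipschitz, as a map into $\ell^2$, on every smaller ball, with constants which do not depend on $F$. So there is $y_0>0$ such that for $|y|<y_0$ and every such $F$ the map
\be\label{fix}
\delta\longmapsto\Phi\big(y\,\nabla\log F(\delta)\big)
\ee
is a contraction with constant $1/2$ from the closed ball of radius $\eta/2$ into the ball of radius $\eta/4$. The same holds for $\Phi_0$. The fixed point, denoted $\delta[\Phi,F]$, is analytic in $y$. Put
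$$
\delta_n=\delta[\Phi,Z_n^0],\qquad \delta_\U=\delta[\Phi,L_0],\qquad \delta_n'=\delta[\Phi_0,K_n],\qquad \Sigma_n(y)=1/K_n(\delta_n').
$$
Note that $\Sigma_n$ depends on $\U$ only through $m$ and $\kappa$. Write
$$
\W_n^i=\V_{n,k+i}/\varphi(\V_{n,k+i}),\qquad \bar\W_n=\F_{n,k}/\varphi(\F_{n,k}).
$$

\begin{proposition}\label{product}
For large $n$, the $S$-transforms $S_n$ of $\W_n^0$ and (if $b<0$) $\bar S_n$ of $\bar\W_n$ extend analytically to the disc $|y|<y_0$, and are bounded there by $2$. For $y$ near $0$,
\be\label{mixed}
\sum_{j\ge0}\Rr_{j+1}(\W_n^i,\W_n^0,\dots,\W_n^0)\,\big(yS_n(y)\big)^j=Z_n^i(\delta_n).
\ee
For every fixed $i$ and $|y|<y_0$,
\be\label{prod}
Z_n^i(\delta_n)=\frac{L_i(\delta_\U)}{\Sigma_n}+o(1),\qquad S_n=\frac{\Sigma_n}{L_0(\delta_\U)}+o(1),\qquad \bar S_n=\Sigma_n+o(1).
\ee
\end{proposition}
\begin{proof}
Apply Proposition \ref{system} with $h_k=h/P(n,k)$ and $h_x=0$ for $x\neq k$. It gives a vector $\delta$, small for small $h$, such that $\delta=\Phi(h\nabla Z_n^0(\delta))$ and $r_{\W_n^0}(h)=Z_n^0(\delta)$. For $y=hZ_n^0(\delta)$ this vector is the fixed point $\delta_n$. By \eqref{rS}, $S_n(y)=1/Z_n^0(\delta_n)$, and the other coordinates of $\rho$ give \eqref{mixed}. In the same way $\bar S_n=1/\bar Z_n(\delta[\Phi,\bar Z_n])$. These formulas provide the extensions.

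Fix $y$. By Proposition \ref{factor}(ii), $\|\delta_n'\|_\infty\to0$. We claim that, uniformly for $\|\delta\|_2\le\eta/2$,
\be\label{blind}
L_i(\delta+\delta_n')=L_i(\delta)+o(1),\qquad K_n(\delta+\delta_\U)=K_n(\delta)+o(1).
\ee
The first relation follows from Proposition \ref{factor}(iii). For the second, $\nabla K_n$ is bounded in $\ell^2$ on the ball of radius $3\eta/4$ and tends to $0$ in $\ell^\infty$. So its pairing with the fixed vector $\delta_\U\in\ell^2$ tends to $0$.

Put $g=y\nabla\log L_0(\delta_\U)$ and $g_n'=y\nabla\log K_n(\delta_n')$. By Proposition \ref{factor}(i), \eqref{blind} and Cauchy's estimates,
$$
y\,\nabla\log Z_n^0(\delta_\U+\delta_n')=g+g_n'+o(1)\quad\text{in }\ell^2 .
$$
In every coordinate $|\Phi(g+g_n')-\Phi(g)-\kappa g_n'|\le C|g_n'|(|g|+|g_n'|)$. The right hand side tends to $0$ in $\ell^2$, because $\|g_n'\|_\infty\to0$. Thus the contraction \eqref{fix} for $Z_n^0$ moves the point $\delta_\U+\delta_n'$ by $o(1)$, and so $\delta_n=\delta_\U+\delta_n'+o(1)$. Proposition \ref{factor}(i) and \eqref{blind} now give the first two formulas in \eqref{prod}. The third follows by the same argument with $L_0$ replaced by $1$ and $\delta_\U$ by $0$.
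\end{proof}

For the free binomial law the local equation can be solved explicitly.

\begin{lemma}\label{local}
If $\U$ has the law $\beta(\sigma,\theta)$ and $\lambda=\sigma+\theta$, then for small $y$ we have $L_0(\delta_\U)=1+y/\lambda$ and $L_i(\delta_\U)=1$ for $i\ne0$.
\end{lemma}
\begin{proof}
For small $\delta$, the function $J(w)=(1,(1-\delta A)^{-1}\one_w)$ is the only bounded solution on $\Pi$ of
\be\label{J}
J(w)=1+\sum_vJ(v)\delta(v)D(w-v).
\ee
We have $L_i=J(0,i)$. Put $Q(v)=z(v\to0)$. By \eqref{chaos}, at sites of negative time
$$
\partial L_0/\partial\delta(v)=J(v)\,\big(A(1-\delta A)^{-1}\one_0\big)(v)=J(v)\big(Q(v^+)-Q(v^-)\big).
$$
At time $0$ this derivative vanishes. For small $a=y/\lambda\ne0$ we try
$$
J(v)=1+aP(-v),\qquad \delta(v)=qa\,D(-v)/J(v).
$$

First we check \eqref{J}, which becomes $P(-w)=q\sum_vD(-v)D(w-v)$. Let $H_t$ be the sum of $P(-v)P(w-v)$ over the sites $v$ of time $t$. Before the time of $w$, each of the two factors is the average of its values at $v^+$ and $v^-$ with weights $m$ and $1-m$. Hence $H_{t+1}-H_t$ is the sum of $qD(-v)D(w-v)$ over the same sites. Since $H_t\to0$ as $t\to-\infty$, and $H_t=P(-w)$ at the time of $w$, the identity follows.

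At negative times $J(v)=mJ(v^+)+(1-m)J(v^-)$, and therefore
$$
u_v=m+\delta(v)=m\,\frac{J(v^+)}{J(v)},\qquad 1-u_v=(1-m)\,\frac{J(v^-)}{J(v)} .
$$
So $1/J$ satisfies the same backward recursion as $Q$. Comparing the values at time $0$, we get $Q=\frac{1+a}{a}(1-1/J)$. Since $L_0=1+a$,
$$
y\,\frac{\partial\log L_0}{\partial\delta(v)}=\lambda J(v)\Big(\frac1{J(v^-)}-\frac1{J(v^+)}\Big)=\frac{\theta}{1-u_v}-\frac{\sigma}{u_v}.
$$
By \eqref{rbin}, $\delta$ is the fixed point $\delta_\U$.
\end{proof}

\section{Main results}

We return to the original coordinates, in which the top of the triangle is $(0,0)$. By $[s^N]f$ we denote the coefficient of $s^N$ in a power series $f$.

\begin{theorem}\label{th1}
Let $\U$ have the free binomial law $\beta(\sigma,\theta)$, where $\sigma,\theta>0$ and $\lambda=\sigma+\theta\ge1$, and let $m=\sigma/\lambda$.
\begin{itemize}
\item[(i)] For $0\le k<n$ and $j\ge1$,
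$$
\Rr_j(\F_{n,k})=\frac{\lambda^{1-j}}{j}\,\big[s^{j(k+1)-1}\big]\,(1-s)^{j-2}(1-m+ms)^{jn}.
$$
\item[(ii)] For $0\le k\le n$, the $S$-transform $S$ of $\V_{n,k}$ is determined near $0$ by
\be\label{exact}
y=\sum_{j\ge1}\frac{c_j}{j}\,\big(y(\lambda+y)S(y)\big)^j,
\ee
where $c_j=\lambda^{1-2j}\,\big[s^{j(k+1)-1}\big]\,(1-s)^{2j-2}(1-m+ms)^{jn}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $h$ be a small complex number. We use Proposition \ref{system} with $h_x=h$ for $x\le k$ in case (i), with $h_k=h$ in case (ii), and with all other $h_x$ equal to $0$. In both cases $y=\hat z_{0,0}$ equals $h\,r(h)$, where $r$ is the $r$-transform of the variable in question. Put $l=n-k-1$ in case (i) and $l=n-k$ in case (ii), and consider the rectangle of sites with $0\le x\le k$ and $0\le t-x\le l$.

Call $v\to v^+$ a plus edge, with mass $u_vz_v$, and $v\to v^-$ a minus edge, with mass $(1-u_v)z_v$. From outside the rectangle, a plus edge enters each site with $x=0$, and a minus edge enters each site with $x=t$. We give the mass $1$ to the minus edge entering $(0,0)$, and the mass $0$ to the other entering edges. Then $z_v$ is always the sum of the masses of the two edges entering $v$.

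Consider the matrix
$$
M(z,\hat z;a)=\begin{pmatrix}z\\ a+z\hat z\end{pmatrix}\begin{pmatrix}-\hat z&1\end{pmatrix},
$$
which has rank one and trace $a$ for $a\neq0$. To an edge with mass $z$ and endpoint $w$ we attach a matrix depending on a parameter $\zeta$:
$$
\mathcal L^+=I+\frac{M(z,\hat z_w;\sigma)}{\zeta+\theta}\quad\text{for a plus edge},\qquad
\mathcal L^-=I+\frac{M(z,\hat z_w;\theta)}{\zeta}\quad\text{for a minus edge}.
$$
Put $M_v=M(z_v,\hat z_v;\lambda)$. We claim that the edges entering and leaving a site $v$ satisfy
\be\label{lax}
\mathcal L^+_{\rm in}\mathcal L^-_{\rm in}=I+\frac{M_v}{\zeta}=\mathcal L^-_{\rm out}\mathcal L^+_{\rm out},
\ee
where the second equality is asserted at times before $n$. Write $M^\pm$ for the rank one matrices of the two edges concerned. For the entering edges they have the same row factor. So $M^+M^-=\theta M^+$ and $M^++M^-=M_v$, which gives the first equality. For the leaving edges, \eqref{EL} and \eqref{rbin} give
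$$
\frac{\sigma+u_vz_v\hat z_{v^+}}{u_v}=\frac{\theta+(1-u_v)z_v\hat z_{v^-}}{1-u_v}=\lambda+z_v\hat z_v .
$$
Thus their column factors are $u_v$ and $1-u_v$ times the column factor of $M_v$. So $M^-M^+=\theta M^+$ and $M^++M^-=M_v$, which gives the second equality.

Let $T(\zeta)$ be the product, from left to right, of the matrices of the plus edges entering $(l,0),\dots,(1,0),(0,0)$ and of the minus edges entering $(0,0),(1,1),\dots,(k,k)$. Put $\alpha=(\zeta+\theta)/\zeta$. The matrix of an edge with mass $0$ is lower triangular, with upper left entry $1$. It follows that
\be\label{T12}
T_{12}=\frac{\alpha^k}{\zeta},\qquad \det T=\alpha^{k+1}\Big(\frac{\zeta+\lambda}{\zeta+\theta}\Big)^{l+1},\qquad T_{11}=1-\frac y\zeta+O(\zeta^{-2})\quad(\zeta\to\infty).
\ee

Now apply \eqref{lax} at the sites of the rectangle in the order of increasing time. At each step the two edges entering the site are adjacent in the product, with the plus edge on the left.

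In case (i) we arrive at $T=T^-T^+$, where $T^-$ is the product over the $k+1$ minus edges leaving the rectangle and $T^+$ is the product over the plus edges leaving it. At the ends of these minus edges $\hat z=h$, and at the ends of the plus edges $\hat z=0$. Therefore $(-h,1)T^-=\alpha^{k+1}(-h,1)$, and $T^+$ fixes the column $(1,0)^{\mathsf T}$. For $\tilde T=\left(\begin{smallmatrix}1&0\\-h&1\end{smallmatrix}\right)T$ we get $\tilde T_{21}=-h\alpha^{k+1}$.

In case (ii) we arrive at $T=T^-(I+M_{(n,k)}/\zeta)T^+$, where $T^-$ has $k$ factors and $\hat z=0$ at the ends of all edges in $T^\pm$. Here we put $\tilde T=T$. As $z_{n,k}\hat z_{n,k}=y$, we get $\tilde T_{21}=-h(\lambda+y)\alpha^k/\zeta$.

In both cases $\tilde T$ has the same first row and the same determinant as $T$. Put $F_1=T_{11}$ and $F_2=\tilde T_{22}/\det T=(\tilde T^{-1})_{11}$. By \eqref{T12},
\be\label{WH}
F_1F_2=1-\xi f(\zeta),\qquad f(\zeta)=\frac{(\zeta+\theta)^n}{\zeta^{k+1}(\zeta+\lambda)^{l+1}},
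\ee
where $\xi=h$ in case (i) and $\xi=h(\lambda+y)$ in case (ii).

The rational function $F_1$ can have poles only at $0$ and $-\theta$. Since $(\mathcal L^-)^{-1}=I-M^-/(\zeta+\theta)$ and $(\mathcal L^+)^{-1}=I-M^+/(\zeta+\lambda)$, the function $F_2$ can have poles only at $-\theta$ and $-\lambda$. Fix disjoint closed discs around $0$, $-\theta$ and $-\lambda$. For $h=0$ all the matrices are upper triangular and $F_1=F_2=1$. So for small $h$ both functions are within $1/2$ of $1$ on the three circles, and $1-\xi f$ has no zero in the disc around $-\theta$.

If $F_1$ had a pole at $-\theta$, then by the argument principle it would vanish at another point of that disc. As $F_2$ is regular at such a point, this contradicts \eqref{WH}. By the maximum principle, $\log F_1$ is therefore analytic outside the disc around $0$, including infinity, and $\log F_2$ is analytic inside it. Integrating over its boundary and using \eqref{T12}, we obtain
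$$
y=-\frac1{2\pi i}\oint\log(1-\xi f)\,d\zeta=\sum_{j\ge1}\frac{\xi^j}{j}\operatorname*{Res}_{\zeta=0}f^j .
$$
Substitute $\zeta=\lambda s/(1-s)$. Then $d\zeta=\lambda(1-s)^{-2}ds$ and
$$
f=\Big(\frac{1-s}{\lambda}\Big)^{d}\,\frac{(1-m+ms)^n}{s^{k+1}},
$$
with $d=1$ in case (i) and $d=2$ in case (ii). Since $y=h\,r(h)$ and $h=yS(y)$, both formulas follow.
\end{proof}

Proposition \ref{product} allows us to pass from this solvable case to all others.

\begin{theorem}\label{th2}
Let $0\le\U\le\I$ be non-scalar, with mean $m$ and variance $\kappa$. There is a compactly supported law $\nu_\U$ on $[0,\infty)$, depending only on the law of $\U$, with the following property. Let $(k_n-mn)/n^{3/4}\to b$ for a real number $b$, and put
$$
\tau=\frac{\sqrt{2\pi}\;b^2\kappa}{(m(1-m))^{5/2}} .
$$
\begin{itemize}
\item[(i)] The law of $\V_{n,k_n}/\varphi(\V_{n,k_n})$ tends to $\nu_\U\boxtimes\chi_\tau$.
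\item[(ii)] If $b<0$, the law of $\F_{n,k_n}/\varphi(\F_{n,k_n})$ tends to $\chi_\tau$.
\end{itemize}
In both cases the norms stay bounded, and the convergence holds weakly and in moments. The $S$-transform of $\nu_\U$ is $1/L_0(\delta_\U)$. If $\U$ has the law $\beta(\sigma,\theta)$, then $\nu_\U$ is the free Poisson law $\nu(\lambda,1/\lambda)$ with $\lambda=\sigma+\theta$.
\end{theorem}
\begin{proof}
If $b=0$, then $\Sigma_n\to1$ by Proposition \ref{factor}(i). Proposition \ref{product} and Lemma \ref{conv} then show that $1/L_0(\delta_\U)$ is the $S$-transform of a compactly supported law $\nu_\U$. It depends only on the law of $\U$, and in the free binomial case Lemma \ref{local} identifies it.

By the same proposition and Lemma \ref{conv}, it remains to prove that $\Sigma_n\to S_{\chi_\tau}$ for every $b$. The functions $\Sigma_n$ are uniformly bounded, so it is enough to prove convergence of the Taylor coefficients. Since $\Sigma_n$ depends on $\U$ only through $m$ and $\kappa$, we may assume that $\U$ is free binomial with $\lambda=q/\kappa$.

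We compute the numbers $c_j$ of Theorem \ref{th1} by Cauchy's formula on the circle $s=s_0e^{i\vartheta}$, with $p$, $s_0$ and $E$ as in Section 3. With $\psi(\vartheta)=(1-p+pe^{i\vartheta})e^{-ip\vartheta}$,
$$
c_j=\lambda^{1-2j}E(n,k)^{-j}\int_{-\pi}^{\pi}\Big(\frac{(1-s)^2}{s}\Big)^{j-1}\psi(\vartheta)^{jn}\,\frac{d\vartheta}{2\pi}.
$$
Put $\vartheta=a/\sqrt n$. Then $\sqrt n\,(1-s)^2/s$ tends to $b^2/q^2$ and is bounded by $C(1+a^2)$, while $\psi^n$ tends to $e^{-qa^2/2}$ and is bounded by $e^{-a^2/C}$. By dominated convergence,
$$
n^{j/2}E(n,k)^j\,c_j\longrightarrow\lambda^{1-2j}(b/q)^{2j-2}(2\pi jq)^{-1/2},
$$
where $0^0=1$. Since $\varphi(\V_{n,k})=\lambda c_1$, it follows that
$$
\frac{c_j}{\varphi(\V_{n,k})^j}\longrightarrow\lambda^{-j}\,\frac{\tau^{j-1}}{\sqrt j}.
$$
Now $S_n=\varphi(\V_{n,k})S$. By \eqref{exact}, $S_n$ converges coefficientwise to the power series $S_\infty$ determined by
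$$
y=\sum_{j\ge1}\frac{\tau^{j-1}}{j^{3/2}}\,\big(y(1+y/\lambda)S_\infty(y)\big)^j .
$$
By \eqref{rS} this means that $(1+y/\lambda)S_\infty=S_{\chi_\tau}$. On the other hand, \eqref{prod} and Lemma \ref{local} give $\Sigma_n-(1+y/\lambda)S_n\to0$ near $0$, and by Vitali's theorem this holds coefficientwise. Hence $\Sigma_n\to S_{\chi_\tau}$.
\end{proof}

Replacing $\U$ by $\I-\U$ gives the version of (ii) for $b>0$ and the sums over $x\ge k_n$.

In \cite{SW,Szp} two regressions are needed, because the laws of both $\U$ and $\V$ are unknown. Here the law of $\V$ is produced by the iteration, and regressions of order one suffice. Recall that for self-adjoint $\X$ the regression $\varphi(\Y|\X)$ equals $\I$ exactly when $\varphi((\Y-\I)\X^j)=0$ for all $j\ge0$.

\begin{theorem}\label{th3}
Let $0\le\U\le\I$ be non-scalar with mean $m$. Let $k_n=mn+o(n^{3/4})$, and put $\W_n^i=\V_{n,k_n+i}/\varphi(\V_{n,k_n+i})$. Then the limits
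\be\label{reg}
\lim_{n\to\infty}\varphi\big((\W_n^i-\I)(\W_n^0)^j\big)
\ee
exist for all integers $i$ and $j\ge0$. They vanish for all $i\ne0$ and all $j\ge0$ if and only if $\U$ has a free binomial law $\beta(\sigma,\theta)$ with $\sigma,\theta>0$ and $\sigma+\theta\ge1$.
\end{theorem}
\begin{proof}
Let $\rho_n^i(h)=\sum_{j}\Rr_{j+1}(\W_n^i,\W_n^0,\dots,\W_n^0)h^j$ and $G_n(\ell)=\varphi((\I-\ell\,\W_n^0)^{-1})$. By \eqref{res},
$$
\sum_{j\ge0}\varphi\big((\W_n^i-\I)(\W_n^0)^j\big)\ell^j=G_n(\ell)\,\big(\rho_n^i(\ell G_n(\ell))-1\big).
$$
Here $b=0$, so by \eqref{mixed} and \eqref{prod} the series $\rho_n^i(yS_n(y))$ tends coefficientwise to $L_i(\delta_\U)$. The substitutions $y\mapsto yS_n(y)$ and $\ell\mapsto\ell G_n(\ell)$ have derivative $1$ at $0$, and their coefficients converge. Hence the limits \eqref{reg} exist, and for a given $i$ they all vanish if and only if $L_i(\delta_\U)\equiv1$. By Lemma \ref{local} this holds for $i\ne0$ when $\U$ is free binomial.

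Conversely, let $L_i(\delta_\U)\equiv1$ for all $i\ne0$, and let $\U'$ be free binomial with the same mean and variance as $\U$. Suppose that the two laws differ. Let $N\ge3$ be the first index for which $c=\Rr_N(\U)-\Rr_N(\U')$ is not zero. The map \eqref{fix} has Lipschitz constant $O(y)$, its fixed point is $O(y)$, and $\nabla L_i(0)(v)=D((0,i)-v)$. Subtracting the two fixed point equations, we get
$$
\delta_\U-\delta_{\U'}=c\,y^{N-1}D(-\,\cdot\,)^{N-1}+O(y^N)\quad\text{in }\ell^2 .
$$
Consequently
\be\label{diff}
L_i(\delta_\U)-L_i(\delta_{\U'})=c\,y^{N-1}\Gamma(i)+O(y^N),\qquad \Gamma(i)=\sum_{t,x}D(t,x)^{N-1}D(t,x+i).
\ee
So $\Gamma(i)=0$ for all $i\ne0$.

For $t\ge1$ we have $\sum_iD(t,x+i)=0$ and $\sum_ii\,D(t,x+i)=1$. By \eqref{gauss} and \eqref{D},
$$
\sum_i(1+|i|)\,|D(t,x+i)|\le C\big(1+|x-mt|/\sqrt t\,\big).
$$
The right hand side is summable against $|D(t,x)|^{N-1}$, because $N-1\ge2$. We may therefore change the order of summation, and we obtain
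$$
\sum_{t,x}D(t,x)^N=\Gamma(0)=\sum_i\Gamma(i)=0,\qquad \sum_{t,x}D(t,x)^{N-1}=\sum_ii\,\Gamma(i)=0 .
$$
One of the exponents $N$ and $N-1$ is even, so one of these sums is positive. This contradiction shows that $\U$ and $\U'$ have the same law.
\end{proof}

Formula \eqref{diff} holds for any two laws with the same mean and variance. With $i=0$ and $N=4$ it shows that laws whose first three cumulants agree, and whose fourth cumulants differ, have different local factors $\nu_\U$. So in Theorem \ref{th2}(i) only the factor $\chi_\tau$ is universal.

\begin{thebibliography}{99}
\bibitem{AKQ} T. Alberts, K. Khanin, J. Quastel, \emph{The intermediate disorder regime for directed polymers in dimension $1+1$}, Ann. Probab. 42 (2014).
\bibitem{ABO} J. Arista, E. Bisi, N. O'Connell, \emph{Matrix Whittaker processes}, Probab. Theory Related Fields 187 (2023).
\bibitem{AJ} O. Arizmendi, S. G. G. Johnston, \emph{Free probability via entropic optimal transport}, arXiv:2309.12196.
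\bibitem{BC} G. Barraquand, I. Corwin, \emph{Random-walk in Beta-distributed random environment}, arXiv:1503.04117.
\bibitem{BobWes} K. Bobecka, J. Weso\l{}owski, \emph{Three dual regression schemes for the Lukacs theorem}, Metrika 56 (2002).
\bibitem{BLS} M. Bo\.zejko, M. Leinert, R. Speicher, \emph{Convolution and limit theorems for conditionally free random variables}, Pacific J. Math. 175 (1996).
\bibitem{BJN} Z. Burda, R. A. Janik, M. A. Nowak, \emph{Multiplication law and $S$ transform for non-Hermitian random matrices}, Phys. Rev. E 84 (2011).
\bibitem{CBG} F. Concetti, D. Belius, G. Genovese, \emph{Variational formula for the logarithmic potential of free additive convolutions}, arXiv:2506.19064.
\bibitem{DDP} S. Das, H. Drillick, S. Parekh, \emph{Multiplicative SHE limit of random walks in space-time random environments}, arXiv preprint, 2023.
\bibitem{EFS} W. Ejsmont, U. Franz, K. Szpojankowski, \emph{Convolution, subordination and characterization problems in noncommutative probability}, arXiv:1504.04736.
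\bibitem{EHH} W. Ejsmont, T. Hasebe, P. H\c{e}\'cka-J\c{e}draszczyk, \emph{On Shepp's property in free probability}, arXiv:2611.33960.
\bibitem{GM} A. Guionnet, M. Ma\"\i da, \emph{A Fourier view on the $R$-transform and related asymptotics of spherical integrals}, J. Funct. Anal. 222 (2005).
\bibitem{KLD1} A. Krajenbrink, P. Le Doussal, \emph{The inverse scattering of the Zakharov--Shabat system solves the weak noise theory of the Kardar--Parisi--Zhang equation}, arXiv:2103.17215.
\bibitem{KLD2} A. Krajenbrink, P. Le Doussal, \emph{Integrable matrix probabilistic diffusions and the matrix stochastic heat equation}, arXiv:2410.01764.
\bibitem{LMRS} P. Le Doussal, S. N. Majumdar, A. Rosso, G. Schehr, \emph{Exact short-time height distribution in the one-dimensional Kardar--Parisi--Zhang equation and edge fermions at high temperature}, Phys. Rev. Lett. 117 (2016).
\bibitem{Lukacs} E. Lukacs, \emph{A characterization of the gamma distribution}, Ann. Math. Statist. 26 (1955).
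\bibitem{NS} A. Nica, R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
\bibitem{Szp} K. Szpojankowski, \emph{Dual Lukacs regressions of negative orders for non-commutative variables}, arXiv:1307.7874.
\bibitem{SzpLuk} K. Szpojankowski, \emph{On the Lukacs property for free random variables}, arXiv:1403.5300.
\bibitem{SW} K. Szpojankowski, J. Weso\l{}owski, \emph{Dual Lukacs regressions for non-commutative variables}, arXiv:1110.3419.
\bibitem{SW2} K. Szpojankowski, J. Weso\l{}owski, \emph{Conditional expectations through Boolean cumulants and subordination -- towards a better understanding of the Lukacs property in free probability}, arXiv:1907.10872.
\bibitem{TLD} T. Thiery, P. Le Doussal, \emph{Exact solution for a random walk in a time-dependent 1D random environment: the point-to-point Beta polymer}, arXiv:1605.07538.
\bibitem{Tsai} L.-C. Tsai, \emph{Integrability in the weak noise theory}, arXiv:2204.00614.
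\bibitem{Multi} \emph{A multivariate free Lukacs property, free Poisson integrals, and free Dirichlet mean laws}, arXiv:2612.25941.
\end{thebibliography}
\end{document}
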